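\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{cleveref}
\usepackage{enumerate}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{The Cap Set Constant is the Threshold for Vector Bin Packing\\ with Bounded Integer Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Vector Bin Packing with a fixed integer capacity $C$, where the items are vectors in $\{0,\dots,C\}^d$ and the dimension $d$ is part of the input.
The proof by Woeginger and Ray that there is no APTAS in two dimensions uses large numbers.
We ask how many dimensions, relative to the optimum, are needed for this hardness to survive with bounded numbers.
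The answer is given by the constant
\[
\theta_C=\min_{0<\xi\le 1}\,(1+\xi+\dots+\xi^C)\,\xi^{-C/3}
\]
from the cap set problem; here $\theta_1\approx1.8899$ and $\theta_2\approx2.7551$.
We give a polynomial-time algorithm that uses $\opt+O(d^2\theta_C^d)$ bins.
Conversely, there is an absolute constant $\epsilon_0>0$ such that, unless P=NP, no polynomial-time algorithm achieves $(1+\epsilon_0)\opt+O(\lambda^d)$ bins for any $1<\lambda<\theta_C$.

We also determine what happens far below the threshold.
Unless P=NP, the best approximation ratio attainable with an additive term $O(\lambda^d)$ is $(1+o(1))\ln\frac1{\lambda-1}$ as $\lambda$ tends to $1$.

Finally, for $C=1$ and odd $d$ we show that the configuration LP can have additive gap $2^d/d^{O(1)}$, which is exponentially larger than the error of our algorithm.
\end{abstract}

\section{Introduction}
An instance of Vector Bin Packing with capacity $C$ is a list of $n$ items, each a vector in $\{0,1,\dots,C\}^d$.
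A set of items \emph{fits in a bin} if its sum is at most $C$ in every coordinate, and $\opt$ is the least number of bins into which the list can be partitioned.
Dividing by $C$ gives the usual formulation with unit bins.
The case $C=1$ is the edge coloring problem for hypergraphs on $d$ vertices, with repeated edges allowed.

Woeginger~\cite{Woe} stated that Vector Bin Packing has no asymptotic approximation scheme (APTAS) for $d=2$ unless P=NP. Ray~\cite{Ray} found a gap in the argument and repaired it.
Their reduction writes the elements of a 3-Dimensional Matching instance of size $q$ into the digits of integers of order $q^4$.
If $C$ is a constant, this information has to be stored in additional coordinates.
Some growth of $d$ is necessary, because rounding a basic solution of the configuration LP~\cite{GG} gives a packing into $\opt+(C+1)^d$ bins.
We ask exactly how many coordinates are needed.

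To make the question precise, fix $C\ge1$ and $\lambda>1$.
Let $\rho_C(\lambda)$ be the infimum of all $r\ge1$ for which some deterministic polynomial-time algorithm packs every instance of capacity $C$ into at most
\[
r\cdot\opt+O(\lambda^d)
\]
bins.
The implied constant and the exponent of the running time may depend on $C$, $\lambda$ and $r$, but not on $d$.
Thus $\rho_C(\lambda)$ is the best asymptotic ratio when ``asymptotic'' means that $\opt$ is much larger than $\lambda^d$.

\subsection{Related Works}
For fixed $d$ and unrestricted numbers, Bansal, Caprara, and Sviridenko~\cite{BCS} obtained the asymptotic ratio $1+\ln d+\epsilon$.
Kulik, Mnich, and Shachnai~\cite{KMS} improved on it and reached $\frac43+\epsilon$ for $d=2$.
Sandeep~\cite{San} proved a lower bound of $\Omega(\log d)$, and remarked that 0/1 vectors admit an APTAS in fixed dimension.
When $d$ is unrestricted, 0/1 vectors encode graph coloring and no constant ratio is possible unless P=NP~\cite{CK}.

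Caprara, Kellerer, and Pferschy~\cite{CKP} gave an APTAS for instances covered by a constant number of chains in the coordinatewise order.
Eisenbrand, Kakimura, Rothvo\ss, and Sanit\`a~\cite{EKRS} bounded the additive gap of the configuration LP in terms of the number of chains.
Since $\{0,\dots,C\}^d$ contains an antichain of size at least $(C+1)^d/(dC+1)$, these results do not lower the base $C+1$.
We know of no earlier algorithm that does.

The closest lower bound is due to Bansal, Oosterwijk, Vredeveld, and van der Zwaan~\cite{BOVZ}.
They proved running time lower bounds for Vector Scheduling, even with extra machines, by encoding 3-Dimensional Matching in logarithmically many coordinates.
An encoding of this kind excludes an APTAS with additive term $\lambda^d$ for some $\lambda>1$, but does not locate the threshold.

Items of which at most two fit in a bin have been handled by matchings before.
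This was done in the approximation algorithms of Bansal, Eli\'a\v s, and Khan~\cite{BEK} and of~\cite{KMS}, and in exact algorithms parameterized by the number of remaining items~\cite{BBM,LLP}.
In our setting the remaining items may be very numerous, and only the number of their distinct values is bounded.

The constant $\theta_C$ arose in the polynomial method of Croot, Lev, and Pach~\cite{CLP}.
Ellenberg and Gijswijt~\cite{EG} used the method to bound the size of cap sets by $O(\theta_2^d)$.
Kleinberg, Sawin, and Speyer~\cite{KSS}, together with Pebody~\cite{Peb}, constructed tri-colored sum-free sets of size $\theta_C^{d-o(d)}$; the case $C=1$ is due to Fu and Kleinberg~\cite{FK}.
Sets avoiding linear equations have also been used to keep the numbers small in reductions to Subset Sum~\cite{ABHS}.

\subsection{Our Results}
Our main result is that, for every fixed $C$, the threshold is $\theta_C$, which is strictly smaller than $C+1$.
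We give a deterministic polynomial-time algorithm with additive error $O(d^2\theta_C^d)$ (\Cref{thm:alg}), so $\rho_C(\lambda)=1$ for $\lambda>\theta_C$.
Unless P=NP, we have $\rho_C(\lambda)\ge1+\epsilon_0$ for all $1<\lambda<\theta_C$ (\Cref{thm:hard}).
The constant $\epsilon_0>0$ depends on neither $\lambda$ nor $C$, so the ratio jumps at the threshold.
For 0/1 vectors, the transition takes place at
\[
d=\log_{\theta_1}\opt\approx1.089\log_2\opt .
\]

The reason for the constant is as follows.
All but two of the items in a bin have coordinate sum at most $dC/3$, and there are at most $\theta_C^d$ such vectors.
The algorithm loses a few bins for each of them.
In the other direction, tri-colored sum-free sets let us fill this part of the grid with copies of a hard instance.
For this the hard instance must have three items per bin.
The bins of~\cite{Woe,Ray} have four, which would force one item per bin into the exponentially smaller set of vectors with sum at most $dC/4$.

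Our second result is that $\rho_C(\lambda)=(1+o(1))\ln\frac1{\lambda-1}$ as $\lambda\to1$, for fixed $C$ and unless P=NP (\Cref{thm:curve}).
Hence, when $d/\log\opt$ is a large constant, the best ratio is essentially $\ln(d/\log\opt)$.
Lastly, we show that for $C=1$ no comparison with the configuration LP can give a purely additive error with base below $2$ (\Cref{thm:lp}).

\subsection{Preliminaries}
We write $\one$ for the all-ones vector and $G=(C+1)^d$, and we compare vectors coordinatewise.
The \emph{type} of an item is its vector, and the \emph{weight} of a vector is the sum of its coordinates.
Items of weight zero are ignored.
Let $L_k$ be the number of vectors in $\{0,\dots,C\}^d$ of weight at most $dC/k$.

\begin{observation}\label{obs:count}
For $0<\xi\le1$ we have $2^{\lfloor d/k\rfloor}\le L_k\le\big((1+\xi+\dots+\xi^C)\,\xi^{-C/k}\big)^d$. In particular, $L_3\le\theta_C^d$.
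\end{observation}
\begin{proof}
For the lower bound, take the 0/1 vectors supported on the first $\lfloor d/k\rfloor$ coordinates.
The upper bound is the sum of $\xi^{\mathrm{weight}(v)-dC/k}$ over all vectors $v$, and each vector counted by $L_k$ contributes at least $1$.
\end{proof}

An algorithm that may lose $L_k$ bins can assume that $n>L_k$, since otherwise it gives each item its own bin.
For fixed $C$ and $k$ we then have $G=n^{O(1)}$, so a running time polynomial in $n$ and $G$ is polynomial in the input size.

The \emph{configuration LP} has a nonnegative variable for each multiset of types that fits in a bin.
It minimizes the sum of the variables subject to covering each type as often as it occurs.
Its pricing problem is solved by dynamic programming over $\{0,\dots,C\}^d$, so a basic optimal solution can be found in time polynomial in $n$ and $G$ by the ellipsoid method~\cite{GLS}.
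Rounding that solution up loses at most one bin per type.

Our lower bounds use four known results.
A 3-Dimensional Matching instance consists of disjoint sets $X,Y,Z$ of size $q$ and a set of tuples $T\subseteq X\times Y\times Z$.

\begin{theorem}[\cite{Pet}]\label{thm:3dm}
There are constants $B$ and $\epsilon_1>0$ for which the following is NP-hard.
Given an instance in which each element lies in at least one and at most $B$ tuples, distinguish between the case that there are $q$ disjoint tuples and the case that every family of disjoint tuples has size at most $(1-\epsilon_1)q$.
\end{theorem}

\begin{theorem}[\cite{KSS,Peb}; stated in this form in {\cite[Proposition 3.1]{LS}}]\label{thm:kss}
Fix $C\ge1$, and let $d$ tend to infinity through multiples of $3$.
There are at least $\theta_C^{d-O(\sqrt d)}$ triples $(\mathbf a_l,\mathbf b_l,\mathbf c_l)$ of vectors in $\{0,\dots,C\}^d$, all of weight $dC/3$, such that $\mathbf a_i+\mathbf b_j+\mathbf c_l=C\one$ if and only if $i=j=l$.
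\end{theorem}

\begin{theorem}[\cite{GKV}]\label{thm:gkv}
Let $M(d,k)$ be the largest size of a family of partitions of $\{1,\dots,d\}$ into $k$ classes such that, for any two members, every class of one meets every class of the other.
For fixed $k\ge2$ we have $\limsup_{d\to\infty}\frac1d\log_2M(d,k)=\frac2k$.
\end{theorem}

A Label Cover instance is a simple biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}\colon\Sigma\to\Sigma'$ on each edge.
Labels $a_u\in\Sigma$ and $b_v\in\Sigma'$ satisfy the edge $uv$ if $\pi_{uv}(a_u)=b_v$.
The \emph{value} is the largest fraction of edges satisfied by a labeling.

\begin{theorem}[\cite{ALMSS,Raz,Fei}]\label{thm:lc}
There is a constant $c$ such that, for every fixed $\delta\in(0,\frac12)$, it is NP-hard to distinguish value $1$ from value at most $\delta$ on instances whose alphabet sizes and degrees are at most $\delta^{-c}$.
\end{theorem}

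\section{The Algorithm}\label{sec:alg}
In this section we pack the items into $\opt+O(L\log^2G)$ bins, where $L=L_3$.
Call a vector \emph{light} if its weight is at most $dC/3$, and \emph{heavy} otherwise.
Let $\Lambda$ be the set of nonzero light vectors, so that $|\Lambda|=L-1$.
Let $\mathbf n=(n_v)_{v\in\Lambda}$ count the items of each light type.
As the total weight in a bin is at most $dC$, we have the following.

\begin{observation}\label{obs:two}
A bin contains at most two heavy items.
\end{observation}

We treat the heavy items as individuals and only reserve room for the light ones.
A \emph{frame} is a collection of bins, each holding some heavy items and a multiset of vectors from $\Lambda$, called \emph{slots}.
The contents of each bin must sum to at most $C\one$, and every heavy item must lie in exactly one bin.
For a frame $P$, let $|P|$ be its number of bins, and let the vector $\mathbf s(P)$ count its slots of each type.
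We use the notation $\mathbf s(\cdot)$ for single bins as well.
A frame with $\mathbf s(P)\ge\mathbf n$ yields a packing into $|P|$ bins.

\begin{lemma}\label{lem:lp}
In time polynomial in $n$ and $G$ we can find at most $L$ frames $P_i$, each with at most $2n$ bins, and positive rationals $x_i$ such that
\[
\sum_ix_i=1,\qquad\sum_ix_i\,\mathbf s(P_i)\ge\mathbf n,\qquad\sum_ix_i|P_i|\le\opt .
\]
\end{lemma}
\begin{proof}
Introduce a variable $x_P\ge0$ for each frame that has at most $n$ bins without a heavy item.
Minimize $\sum x_P|P|$ subject to $\sum x_P=1$ and $\sum x_P\,\mathbf s(P)\ge\mathbf n$.
An optimal packing gives such a frame, so the value is at most $\opt$.
The program has $L$ rows, so a basic solution uses at most $L$ frames.
By the ellipsoid method applied to the dual~\cite{GLS}, it suffices to minimize $|P|-\mathbf y\cdot\mathbf s(P)$ over these frames for a given $\mathbf y\ge0$.

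For $\mathbf c\in\{0,\dots,C\}^d$, let $g(\mathbf c)$ be the largest $\mathbf y$-value of a multiset of slots whose sum is at most $\mathbf c$.
It is computed by the recurrence
\[
g(\mathbf c)=\max\big(\{0\}\cup\{y_v+g(\mathbf c-v):v\in\Lambda,\ v\le\mathbf c\}\big).
\]
A bin whose heavy items sum to $\mathbf h$ has least possible cost $1-g(C\one-\mathbf h)$.
We open $n$ bins without heavy items if $1-g(C\one)<0$, and none otherwise.
By \Cref{obs:two}, it remains to partition the heavy items into singletons and fitting pairs at least cost.
This is a weighted matching problem.
\end{proof}

The next lemma replaces a convex combination of two frames by a single frame.
Patching matchings along their symmetric difference is a known tool for budgeted problems~\cite{GRSZ,CVZ}.
The repeated halving in the proof is the necklace splitting procedure of Alon and Graur~\cite{AG}.

\begin{lemma}\label{lem:merge}
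Given frames $P,P'$ and a rational $p\in[0,1]$, we can find, in time polynomial in $G$ and the size of the data, a frame $P''$ with
\[
\mathbf s(P'')\ge p\,\mathbf s(P)+(1-p)\,\mathbf s(P'),\qquad |P''|\le p|P|+(1-p)|P'|+O(L\log G).
\]
\end{lemma}
\begin{proof}
Form a bipartite multigraph whose vertices are the bins of $P$ and the bins of $P'$.
Each heavy item is an edge joining its bin in $P$ to its bin in $P'$.
By \Cref{obs:two} the components are paths and cycles, where we allow isolated vertices and cycles of length two.

We first shorten the components.
Suppose that a component has more than $2G$ edges, and walk along it.
We meet two items of the same type that are traversed in the same direction, that is, both from $P$ to $P'$ or both from $P'$ to $P$.
Exchange these two items in $P'$.
This changes no load and no slot.
It closes the segment between the two edges into a cycle, and thus splits the component in two.
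Repeating this, we may assume that every component has at most $2G+1$ bins.

To each bin $K$ assign the $L$-dimensional vector $\mathbf w(K)=(1,\mathbf s(K))$ if $K\in P$, and $\mathbf w(K)=-(1,\mathbf s(K))$ if $K\in P'$.
We maintain a partition of the bins into connected \emph{pieces}, and a function $\varphi$ from the bins to $[0,1]$ that is constant on each piece and satisfies
\begin{equation}\label{eq:inv}
\sum_K\varphi(K)\,\mathbf w(K)=p\sum_K\mathbf w(K).
\end{equation}
Initially the pieces are the components and $\varphi=p$.
A piece is \emph{fractional} if its value lies strictly between $0$ and $1$.
We use two steps.
\begin{enumerate}[(a)]
\item Keep the other pieces fixed, and replace the values of the fractional pieces by a vertex of the polytope defined by \eqref{eq:inv} and the bounds $0\le\varphi\le1$.
As \eqref{eq:inv} has $L$ equations, at most $L$ pieces remain fractional.
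\item Split each fractional piece with more than one bin into two paths whose sizes differ by at most one.
This cuts at most two edges per piece.
\end{enumerate}
Perform (a) followed by (b) a total of $h=\lceil\log_2(2G+1)\rceil$ times, and then perform (a) once more.
Now every fractional piece is a single bin, so at most $L$ bins have fractional values.
At most $2Lh$ edges have been cut, and the two ends of every other edge have the same value.

Keep the bins of $P$ with $\varphi>0$ and the bins of $P'$ with $\varphi<1$.
By \eqref{eq:inv},
\[
\sum_{K\in P}\varphi(K)\,(1,\mathbf s(K))+\sum_{K\in P'}(1-\varphi(K))\,(1,\mathbf s(K))
=p\,(|P|,\mathbf s(P))+(1-p)\,(|P'|,\mathbf s(P')).
\]
Our choice rounds up the coefficients on the left.
Hence the kept bins have enough slots, and there are at most $p|P|+(1-p)|P'|+L$ of them.
If a heavy item occurs in two kept bins, delete one occurrence.
If it occurs in none, then $\varphi=0$ on its bin in $P$ and $\varphi=1$ on its bin in $P'$, so its edge was cut.
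Give each such item a new bin.
This adds at most $2Lh$ bins and produces the frame $P''$.
\end{proof}

\begin{theorem}\label{thm:alg}
Vector Bin Packing can be solved with $\opt+O(L_3\log^2G)$ bins in deterministic time polynomial in $n$ and $G$.
For every fixed $C$, there is a deterministic polynomial-time algorithm that uses at most $\opt+O(d^2\theta_C^d)$ bins.
\end{theorem}
\begin{proof}
Start with the frames and coefficients of \Cref{lem:lp}, and proceed in rounds.
In each round, pair up the frames, leaving at most one unpaired.
Replace a pair with coefficients $x,x'$ by the frame of \Cref{lem:merge} for $p=x/(x+x')$, and give it the coefficient $x+x'$.

A round preserves the inequality $\sum_ix_i\,\mathbf s(P_i)\ge\mathbf n$.
Since the coefficients sum to $1$, the whole round increases $\sum_ix_i|P_i|$ by only $O(L\log G)$.
After at most $\lceil\log_2L\rceil=O(\log G)$ rounds a single frame remains, and it gives the required packing.
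The second statement follows from \Cref{obs:count} and the remark after it.
\end{proof}

\section{There is no APTAS below the threshold}\label{sec:hard}
In this section we show that the base in \Cref{thm:alg} is optimal.
We encode a hard triangle packing instance in a small fraction of the coordinates, and use the other coordinates to replicate it.
The encoding is a weaker, explicit form of a result of Alon~\cite{Alon}.

\begin{lemma}\label{lem:embed}
Given a graph on $N\ge2$ vertices with maximum degree less than $k$, we can compute in polynomial time a map $f$ from its vertices to $\{0,C\}^{d_1}$, where $d_1=O(k^4\log N)$, with the following property.
The vectors $f(g_1),\dots,f(g_j)$ fit in a bin if and only if $g_1,\dots,g_j$ are distinct and form a clique.
\end{lemma}
\begin{proof}
Color the vertices greedily with $k^2$ colors so that distinct vertices at distance at most two have different colors.
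For each color, create a coordinate that equals $C$ on that color and $0$ elsewhere.

For each pair of colors $i<i'$, the two color classes induce a graph whose components are single vertices and single edges.
Name these components by distinct strings $\sigma\in\{0,1\}^{\lceil\log_2N\rceil}$, and write $\bar\sigma$ for the complement of $\sigma$.
In a new block of coordinates, a vertex in the component $\sigma$ receives $C(\sigma,\bar\sigma)$ if its color is $i$, and $C(\bar\sigma,\sigma)$ if its color is $i'$.
Vertices of other colors receive zeros.

Two vertices of the same color are not adjacent, and their supports meet.
For vertices of colors $i<i'$, the supports can meet only in the block of that pair.
They are disjoint there exactly when the names agree, that is, when the vertices are adjacent.
Vectors in $\{0,C\}^{d_1}$ fit in a bin if and only if their supports are pairwise disjoint.
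\end{proof}

Take an instance from \Cref{thm:3dm}.
For each element of $X\cup Y\cup Z$, create as many copies as there are tuples containing it, and mark one of them, as in the 4-Partition reduction of~\cite{GJ}.
For an element $x$, we write $x^1$ for its marked copy and $x^0$ for any unmarked copy.
For each tuple $t=(x,y,z)$, create three more vertices $u_t^0,u_t^1,w_t$.
Let $\Gamma$ be the union of all triangles of the forms
\begin{equation}\label{eq:tri}
\{x^b,\,y^b,\,u_t^b\}\qquad\text{and}\qquad\{z^b,\,w_t,\,u_t^{1-b}\},\qquad t=(x,y,z)\in T,\quad b\in\{0,1\}.
\end{equation}
The maximum degree of $\Gamma$ is bounded in terms of $B$.
The graph is tripartite with three classes of size $2|T|$.
The first class consists of the copies of $X\cup Z$, the second of the copies of $Y$ and the vertices $w_t$, and the third of the vertices $u_t^b$.

\begin{observation}\label{obs:tri}
Every triangle of $\Gamma$ is listed in \eqref{eq:tri}.
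\end{observation}
\begin{proof}
A triangle contains some $u_t^b$ with $t=(x,y,z)$.
Its second vertex is $x^b$ or $z^{1-b}$, and its third is $y^b$ or $w_t$.
No copy of $x$ is adjacent to $w_t$, and no copy of $z$ is adjacent to a copy of $y$.
\end{proof}

\begin{lemma}\label{lem:tri}
If there are $q$ disjoint tuples, then $\Gamma$ can be partitioned into $2|T|$ triangles.
If $\Gamma$ has $2|T|-s$ vertex-disjoint triangles, then there are at least $q-2s$ disjoint tuples.
\end{lemma}
\begin{proof}
Given $q$ disjoint tuples, take for each $t\in T$ the two triangles in \eqref{eq:tri}, with $b=1$ if $t$ is one of the given tuples and $b=0$ otherwise.
Each element has exactly the required numbers of marked and unmarked copies.

Conversely, $2|T|-s$ disjoint triangles miss $s$ vertices in each class.
So they cover at least $q-s$ marked copies of elements of $Z$, each by a triangle $\{z^1,w_t,u_t^0\}$.
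For all but at most $s$ of these tuples $t$, the vertex $u_t^1$ is covered as well.
Since $w_t$ is already used, its triangle must be $\{x^1,y^1,u_t^1\}$.
Each of these at least $q-2s$ tuples thus uses the marked copies of all its elements, so they are disjoint.
\end{proof}

We now replicate $\Gamma$.
Fix $1<\lambda<\lambda'<\theta_C$.
By \Cref{thm:kss}, there are a constant $d_0$ and a family of $M_0\ge(\lambda')^{d_0}$ triples in dimension $d_0$.
Concatenating $r$ of these triples in all possible ways gives $M=M_0^r$ triples $(\mathbf a_l,\mathbf b_l,\mathbf c_l)$ in dimension $rd_0$.
All their vectors have weight $rd_0C/3$, so $\mathbf a_i+\mathbf b_j+\mathbf c_l\le C\one$ forces equality.
Applying \Cref{thm:kss} in each block, we get
\begin{equation}\label{eq:free}
\mathbf a_i+\mathbf b_j+\mathbf c_l\le C\one\quad\text{if and only if}\quad i=j=l .
\end{equation}

Let $f$ be the map of \Cref{lem:embed} for $\Gamma$, with $d_1=O(\log q)$, and put $d=d_1+rd_0$.
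Since $M/\lambda^d\ge(\lambda'/\lambda)^{rd_0}\lambda^{-d_1}$, we can choose $r=O(\log q)$ such that
\[
M\ge q\,\lambda^d .
\]
For every vertex $g$ of $\Gamma$ and every index $l\le M$, create the item $(f(g),\mathbf a_l)$, $(f(g),\mathbf b_l)$ or $(f(g),\mathbf c_l)$, according as $g$ is in the first, second or third class.
There are $6|T|M=q^{O(1)}$ items, and they are computed in polynomial time.
\Cref{lem:embed} and \eqref{eq:free} give the following.

\begin{observation}\label{obs:fit}
No four items fit in a bin.
Three items fit if and only if they have the same index and their vertices form a triangle of $\Gamma$.
\end{observation}

Two items with different indices may well fit together, but this does not affect the count below.

\begin{theorem}\label{thm:hard}
There is an absolute constant $\epsilon_0>0$ such that the following holds for every fixed $C\ge1$ and $1<\lambda<\theta_C$.
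Unless P=NP, no polynomial-time algorithm packs every instance of capacity $C$ into at most $(1+\epsilon_0)\opt+O(\lambda^d)$ bins.
This remains true for instances with $\opt\ge\lambda^d$ in which no four items fit in a bin.
\end{theorem}
\begin{proof}
Let $m=2|T|M$.
The instance has $3m$ items, so $\opt\ge m\ge q\lambda^d$ by \Cref{obs:fit}.
If there are $q$ disjoint tuples, then $\opt=m$ by \Cref{lem:tri}.

Suppose instead that there are at most $(1-\epsilon_1)q$ disjoint tuples.
By \Cref{lem:tri}, $\Gamma$ has at most $2|T|-\epsilon_1q/2$ disjoint triangles.
By \Cref{obs:fit}, the number $\nu$ of bins with three items in any packing is then at most $m-\epsilon_1qM/2$.
Every other bin has at most two items.
Using $|T|\le Bq$, we obtain
\[
\opt\ge\frac{3m-\nu}2\ge m+\frac{\epsilon_1qM}4\ge\Big(1+\frac{\epsilon_1}{8B}\Big)m .
\]
Put $\epsilon_0=\epsilon_1/(9B)$.
As $\lambda^d\le m/q$, an algorithm with the stated guarantee would distinguish the two cases for all large $q$.
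By \Cref{thm:3dm} this implies P=NP.
\end{proof}

\section{Vector Bin Packing far below the threshold}\label{sec:curve}
In this section we determine $\rho_C(\lambda)$ asymptotically as $\lambda\to1$.
The lower bound again replicates a graph of bounded degree.
We need that covering the vertices of a graph of maximum degree less than $k$ by cliques is hard to approximate within $(1-o(1))\ln k$.
We have not found this statement in the literature, so we prove it.
The proof follows the Set Cover reductions of Feige~\cite{Fei}, Trevisan~\cite{Tre} and Moshkovitz~\cite{Mos}, and uses sets with small intersections in the spirit of~\cite{KAR}.
The additional task is to control all the cliques of the graph, including the unintended ones.

Fix $\gamma\in(0,\frac18)$.

\begin{lemma}\label{lem:part}
For all sufficiently large $D$ and every set $\Sigma$ with $|\Sigma|\le D$, there is a set $\Omega$ of $D^2$ points and, for each $a\in\Sigma$, a partition of $\Omega$ into parts $\Omega(a,1),\dots,\Omega(a,D)$, such that
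\begin{enumerate}[(i)]
\item every part has at most $2D$ points;
\item $|\Omega(a,j)\cap\Omega(a',j')|\le\ln D$ whenever $(a,j)\ne(a',j')$;
\item a family of at most $(1-3\gamma)D\ln D$ parts, with at most $\gamma D$ from each partition, leaves more than $D^{1+\gamma}$ points uncovered.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign each point to a uniformly random part of each partition, independently.
A given part violates (i) with probability at most $e^{-D/3}$.
The intersection of two parts from different partitions has binomial size with mean $1$.
It therefore violates (ii) with probability at most $1/(\lfloor\ln D\rfloor+1)!=D^{-\omega(1)}$.

Consider a family as in (iii) with $m_a$ parts from partition $a$.
A point is uncovered with probability
\[
\prod_a\Big(1-\frac{m_a}D\Big)\ge\exp\Big(-\frac{\sum_am_a}{(1-\gamma)D}\Big)\ge D^{-(1-2\gamma)} .
\]
By the Chernoff bound, fewer than $D^{1+2\gamma}/2$ points are uncovered with probability at most $\exp(-D^{1+2\gamma}/8)$.
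There are only $\exp(O(D\ln^2D))$ families.
A union bound over all these events finishes the proof.
\end{proof}

Let $k$ be a large constant, and put $\delta=(\ln k)^{-2}$ and $s=\delta^{-c}$.
Take a Label Cover instance from \Cref{thm:lc}, and let $\Delta\le s$ be the degree of the vertices of $V$.
Replace all vertices of $V$ by equally many twins, so that the degree $D$ of the vertices of $U$ satisfies
\[
\frac k{5s^3}\le D\le\frac k{3s^3}.
\]
This changes neither the value nor $\Delta$.
We have $\Delta|V|=D|U|$, $s=(\ln D)^{O(1)}$, and $\ln D=(1-o(1))\ln k$ as $k\to\infty$.
The system of \Cref{lem:part} has constant size and can be found by exhaustive search.

Define a graph $H$ on $U\times\Omega$, and call $\{u\}\times\Omega$ the \emph{block} of $u$.
Number the neighbors of each $u\in U$ from $1$ to $D$.
If $v$ is the $j$-th neighbor of $u$ and $a\in\Sigma$, we call $\{u\}\times\Omega(a,j)$ a \emph{part} of the block, and give it the \emph{tag} $(v,\pi_{uv}(a))$.
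Two vertices in the same block are adjacent if they lie in a common part.
Two vertices in different blocks are adjacent if they lie in parts with equal tags.

Each vertex lies in at most $s$ parts.
Each tag is carried by at most $s$ parts in each of at most $\Delta$ blocks.
Hence the maximum degree of $H$ is at most $2Ds^3<k$, and a clique meets at most $s\Delta$ blocks.
The \emph{trace} of a clique on a block is their intersection.
A trace is \emph{large} if it has more than $s^2\ln D$ vertices, and \emph{small} otherwise.

\begin{observation}\label{obs:trace}
Every large trace is contained in a part.
For a given clique, the parts containing its large traces all have the same tag.
\end{observation}
\begin{proof}
Let $A$ be a large trace.
It is covered by the at most $s$ parts through any one of its vertices, so some part $Q$ satisfies $|A\cap Q|>s\ln D$.
If some vertex of $A$ were outside $Q$, then the parts through that vertex would cover $A\cap Q$.
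By \Cref{lem:part}(ii) this would give $|A\cap Q|\le s\ln D$.
Hence $A\subseteq Q$.
By (ii), the part $Q$ is unique.

Let $A\subseteq Q$ and $A'\subseteq Q'$ be large traces of one clique on different blocks.
Suppose that the tag $\tau$ of $Q$ differs from that of $Q'$.
At most $s$ parts in the block of $A'$ have tag $\tau$, and by (ii) they cover at most $s\ln D$ vertices of $Q'$.
So some vertex $g\in A'$ lies in no part with tag $\tau$.
Every vertex of $A$ is adjacent to $g$, and thus lies in a part carrying one of the at most $s$ tags of the parts through $g$.
The block of $A$ has at most $s^2$ such parts, and $Q$ is not among them.
By (ii) we get $|A|\le s^2\ln D$, a contradiction.
\end{proof}

We call this common tag the \emph{tag of the clique}; a clique with no large trace has no tag.

\begin{lemma}\label{lem:clique}
Let $k$ be sufficiently large in terms of $\gamma$.
If the Label Cover instance has value $1$, then $|V|$ cliques cover the vertices of $H$.
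If its value is at most $\delta$, then every cover by cliques has more than $(1-5\gamma)|V|\ln k$ members.
\end{lemma}
\begin{proof}
Suppose that labels $a_u,b_v$ satisfy all the edges.
For each $v\in V$, take from the block of each neighbor $u$ the part $\{u\}\times\Omega(a_u,j)$, where $v$ is the $j$-th neighbor of $u$.
These parts all have tag $(v,b_v)$, so their union is a clique.
The resulting $|V|$ cliques cover $H$.

Now put $R=(1-4\gamma)\ln D$, so that $(1-5\gamma)\ln k\le R\le\ln k$.
Suppose that at most $R|V|$ cliques cover $H$.
By \Cref{obs:trace}, each clique has at most $\Delta$ large traces, so there are at most $RD|U|$ large traces in total.
The fraction of blocks with more than $(1-3\gamma)D\ln D$ large traces is therefore at most $\frac{1-4\gamma}{1-3\gamma}\le1-\gamma$.
The total size of the small traces is at most
\[
R|V|\cdot s\Delta\cdot s^2\ln D=RD|U|s^3\ln D\le\frac\gamma2D^{1+\gamma}|U| .
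\]
So, in at least a $\gamma/2$ fraction of the blocks, there are at most $(1-3\gamma)D\ln D$ large traces and the small traces cover at most $D^{1+\gamma}$ vertices.

Consider such a block, belonging to $u$.
By \Cref{lem:part}(iii), there is a label $a_u$ for which more than $\gamma D$ of the parts $\{u\}\times\Omega(a_u,j)$ contain a large trace.
Give the other vertices of $U$ arbitrary labels.
For $v\in V$, let $S_v$ be the set of labels $b$ such that $(v,b)$ is the tag of a clique in the cover.
We have shown that $\pi_{uv}(a_u)\in S_v$ for at least a $\gamma^2/2$ fraction of the edges.

Since $\sum_v|S_v|\le R|V|$, at most a $\gamma^2/4$ fraction of the edges have $|S_v|>4R/\gamma^2$.
Choose $b_v$ uniformly from $S_v$ whenever this set is nonempty.
The expected fraction of satisfied edges is at least $\gamma^4/(16R)$, which exceeds $\delta$ for large $k$.
\end{proof}

\begin{theorem}\label{thm:curve}
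Fix $C\ge1$.
As $\lambda\to1$, we have $\rho_C(\lambda)\le(1+o(1))\ln\frac1{\lambda-1}$.
Unless P=NP, we also have $\rho_C(\lambda)\ge(1-o(1))\ln\frac1{\lambda-1}$, even for instances with $\opt\ge\lambda^d$.
\end{theorem}
\begin{proof}
For the upper bound, let $k\ge3$ be the least integer with $(C\ln k+2)/k\le\ln\lambda$.
Then $\ln k=(1+o(1))\ln\frac1{\lambda-1}$, and \Cref{obs:count} with $\xi=1/k$ gives $L_k\le\lambda^d$.
We may assume $n>L_k$.
Pack the items of weight at most $dC/k$ into at most $\opt+L_k$ bins by rounding the configuration LP.
Fewer than $k$ of the other items fit in a bin.
We can therefore list all fitting sets of them in time $n^{O(k)}$, and the greedy Set Cover algorithm packs them into at most $(1+\ln k)\opt$ bins.
The total is at most $(2+\ln k)\opt+\lambda^d$.

For the lower bound, let $k=\lfloor1/(4\ln\lambda)\rfloor$, and take the graph $H$ of \Cref{lem:clique}, with $N$ vertices.
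Color it properly with $k$ colors, and let $f$ be the map of \Cref{lem:embed}, with $d_1=O(\log N)$.
By \Cref{thm:gkv}, for some constant $d_0$ there are $M_0\ge2^{d_0/k}$ partitions of $d_0$ coordinates into $k$ numbered classes, such that classes of different partitions always meet.
Concatenating $r$ of them in all possible ways gives $M=M_0^r$ partitions of $rd_0$ coordinates with the same property.
Choose $r=\Theta(\log N)$ with $rd_0\ge d_1$, and put $d=d_1+rd_0$.
Then $M=N^{O(1)}$ and
\[
M\ge2^{d/(2k)}\ge\lambda^{(2\ln2)d}.
\]
Hence $M\ge\lambda^d$, and $\lambda^d=o(M)$ as $N\to\infty$.

For each vertex $g$ of $H$ and each index $l\le M$, create an item.
It consists of $f(g)$ followed by $C$ times the indicator vector of the $i$-th class of the $l$-th partition, where $i$ is the color of $g$.
Items with different indices never fit together.
Items with the same index fit exactly when their vertices form a clique, since the vertices of a clique have different colors.
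Thus $\opt$ is $M$ times the least number of cliques covering $H$.
By \Cref{lem:clique} and \Cref{thm:lc}, unless P=NP we have $\rho_C(\lambda)\ge(1-5\gamma)\ln k$ for all $\lambda$ close enough to $1$.
As $\gamma$ is arbitrarily small and $\ln k=(1+o(1))\ln\frac1{\lambda-1}$, the theorem follows.
\end{proof}

\section{The Configuration LP has a larger gap}
In this section we show that the matching step in \Cref{lem:lp} cannot be replaced by the configuration LP.
Let $C=1$ and $d=2h+1\ge5$, and identify items with subsets of $\{1,\dots,d\}$.
Let $\mathcal K$ be the Kneser graph on the subsets of size $h$, in which two sets are adjacent if they are disjoint.
It is regular of degree $h+1$.
The sets $\{ih+1,\dots,ih+h\}$ for $0\le i<d$, taken modulo $d$, form a cycle of length $d$ in $\mathcal K$.

\begin{theorem}\label{thm:lp}
For $C=1$ and every odd $d\ge5$, there is an instance on which $\opt$ exceeds the value of the configuration LP by $\Omega(2^d/d^{7/2})$.
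\end{theorem}
\begin{proof}
Among the images of the above cycle under permutations of $\{1,\dots,d\}$, choose a maximal family in which different cycles are vertex-disjoint and are joined by no edge.
Let $M$ be its size.
These cycles and their neighbors comprise at most $Md(h+2)$ vertices.
A uniformly random image of the cycle meets these vertices with probability at most $Md^2(h+2)/\binom dh$.
By maximality this probability is $1$, so $M\ge\binom dh/(d^2(h+2))=\Omega(2^d/d^{7/2})$.

Take the vertices of the $M$ cycles as items.
Items from different cycles do not fit together, and no three items fit because $3h>d$.
Hence $\opt=M(h+1)$.
Giving the value $\frac12$ to each edge of each cycle is a feasible LP solution of value $M(h+\frac12)$.
\end{proof}

\section*{Concluding Remarks}
\begin{enumerate}
\item We have not determined $\rho_C(\lambda)$ at the single point $\lambda=\theta_C$, and our bound $\epsilon_0$ on the size of the jump is small.
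\item Lov\'asz and Sauermann~\cite{LS} extended \Cref{thm:kss} to $k$-tuples, with $C/k$ in place of $C/3$ in the definition of $\theta_C$.
It is natural to ask whether $\rho_C$ is a step function whose jumps occur at these constants.
\item Ray~\cite{Ray} also ruled out an APTAS for Vector Bin Covering.
A covered bin may consist of three heavy items, so \Cref{obs:two} has no direct analogue, and we leave the corresponding threshold open.
\end{enumerate}

\end{document}
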